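# Estimating the traffic intensity from the $M/G/1$ workload: when the choice of probing times beats the root-$n$ rate

Claude

*Autonomous unpublished manuscript*

The workload of a stable $M/G/1$ queue is observed at $n$ times of our choosing. We study the minimax error, at a fixed confidence level, for the traffic intensity $\rho$. We assume that $\rho$ is bounded away from one and that the arrival rate of jobs exceeding any given size lies between two multiples of a known reference tail. With unlimited observation time, adaptive probing beats the rate $n^{-1/2}$ if and only if the service times have infinite variance. For a Pareto reference tail of index $\alpha\in(1,2)$, the minimax rate is $n^{-(1-1/\alpha)}$ at unit spacing, $n^{-1/\alpha}$ for the best non-adaptive design and $n^{-(3-\alpha)/2}$ for the best adaptive design. We also determine how these rates depend on the time available, and show that the gain over $n^{-1/2}$ does not extend to the stationary excess distribution.

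*Keywords:* adaptive design; heavy tails; Hellinger distance; $M/G/1$ queue; minimax lower bound; stick-breaking; workload

## 1. Introduction

A single server works at unit speed on jobs that arrive in a Poisson stream of rate $\lambda$. The service times are independent and positive with distribution $F$, and the system is initially empty. We describe the input by the measure $\nu=\lambda F$, with tail $\bar\nu(x)=\nu((x,\infty))$, and assume that $\rho=\int y\,\nu(\mathrm dy)<1$.

Write $A(t)$ for the work arriving in $(0,t]$, $X(t)=A(t)-t$ for the net input, and $V(t)=X(t)-\inf_{s\le t}X(s)$ for the workload. The stationary workload distribution is $G$, with tail $\bar G$ and Laplace–Stieltjes transform $\tilde G$. The Pollaczek–Khintchine formula (see Asmussen 2003) reads

$$1-\rho=\tilde G(\theta)\,(1-\psi(\theta)),\qquad \psi(\theta)=\int_0^\infty \mathrm e^{-\theta y}\bar\nu(y)\,\mathrm dy,\qquad\theta>0. \tag{1}$$

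Hansen and Pitts (2006) observe $V(1),\dots,V(n)$ and estimate $\rho$ by the proportion $\hat\rho_n$ of non-zero observations. They prove central limit theorems at rate $n^{-1/2}$ for $\hat\rho_n$ and for an estimator of the stationary excess distribution $F_{\mathrm e}(x)=\rho^{-1}\int_0^x\bar\nu(y)\,\mathrm dy$. Their theorems require service times of finite variance, and their simulations deteriorate for a Pareto law of index $1.4$.

We ask how much can be gained by changing both the estimator and the $n$ observation times. The answer turns exactly on their moment condition. On the classes of Section 2, no probing strategy improves the rate $n^{-1/2}$ for $\rho$ when the variance is finite, and some strategy does whenever it is infinite. When $\bar\nu(x)$ is of order $x^{-\alpha}$ with $1<\alpha<2$, we obtain matching upper and lower bounds.

| Probing times | Minimax rate for $\rho$ |
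|---|---|
| $1,2,\dots,n$ | $n^{-(1-1/\alpha)}$ |
| periodic, with spacing much larger than $n^{1/(\alpha-1)}$ | $n^{-1/2}$ |
| best non-adaptive choice | $n^{-1/\alpha}$ |
| best adaptive choice | $n^{-(3-\alpha)/2}$ |

The gain has a simple source. A probe that finds workload $v$ guarantees that the server is busy for the next $v$ time units. A second probe at the end of that period therefore reveals exactly how much work arrived during it. The mean of $G$ is infinite precisely when the service variance is, so in that case $n$ probes can measure the input over much more than $n$ time units. The harder task is to show that no design does better than the table.

Using large workloads to exclude idling is not new. It appears in Ravner, Boxma and Mandjes (2019: Section 5). It is also the basis of Jacobovic and Kobzantsev (2026), who estimate a smooth $F$ of finite variance at rate $n^{-1/2}\log n$, using the transform method of den Boer and Mandjes (2017). Nieman, Mandjes and Ravner (2022) estimate the Laplace exponent of the input from a grid, and Ravner (2023) estimates $F$ from Poisson probes under a third-moment condition. These papers prescribe the sampling scheme, and their rates are no faster than $n^{-1/2}$.

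Probe design is discussed by Baccelli, Kauffmann and Veitch (2009). Roughan (2005) and Baccelli *et al.* (2007) study how the probing stream affects the variance of sample averages. We know of no earlier minimax bounds for this model that range over all designs.

Section 2 defines the problem and states two inequalities that limit what probes can reveal. Sections 3 and 4 give the results for $\rho$ and $F_{\mathrm e}$. Section 5 contains examples, Section 6 the proofs, and Section 7 a discussion of the assumptions.

## 2. Preliminaries

### 2.1. Designs, classes and errors

A *design* is a rule for choosing finite times $0=t_0\le t_1\le\dots\le t_n$. We put $V_i=V(t_i)$ and $d_i=t_i-t_{i-1}$. The time $t_i$ may depend on $V_1,\dots,V_{i-1}$ and on a random seed independent of the queue. The design is *fixed* if the times depend on the seed alone, as in periodic or Poisson probing. It has *horizon* $H\le\infty$ if always $t_n\le H$. An estimator is a function of the seed and of $V_1,\dots,V_n$.

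Let $F_0$ be a distribution on $(0,\infty)$ with finite mean $f_0$. Fix constants $0<a<b$ and $af_0<\rho_0<1$, and define

$$\mathcal C=\{\nu:\ a\bar F_0(x)\le\bar\nu(x)\le b\bar F_0(x)\text{ for all }x\ge0,\ \ \rho\le\rho_0\}.$$

We write $\mathcal C_\alpha$ when $\bar F_0(x)=\min(1,x^{-\alpha})$ with $1<\alpha<2$. Members of these classes need not be smooth or regularly varying.

Fix $\eta\in(0,1/2)$. The *minimax error* of a family of designs is the infimum of those $\epsilon$ for which some design in the family and some estimator $\hat\rho$ satisfy

$$\sup_{\nu\in\mathcal C}\mathrm P_\nu(|\hat\rho-\rho|>\epsilon)\le\eta .$$

We denote it by $R_{\rm ad}(n,H)$ for all designs with horizon $H$, by $R_{\rm fix}(n,H)$ for the fixed ones, and by $R_{\rm per}(n,\Delta)$ for the single design $t_i=i\Delta$.

The positive constants $c$ and $C$ may change from line to line, and depend only on $F_0,a,b,\rho_0,\eta$. The symbol $\asymp$ denotes two-sided bounds with such constants, valid for all $n\ge C$.

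### 2.2. Information in the sampled workload

A queue started at $x$ and fed by the same input has workload $\max\{x+X(t),V(t)\}$ at time $t$. Call its law $Q_t(x,\cdot)$. Time reversal gives

$$(X(t),V(t))=_{\mathcal D}\Big(X(t),\ \sup_{s\le t}X(s)\Big), \tag{2}$$

so $V(t)$ is stochastically smaller than $G$. By the strong Markov property, the conditional law of $V_i$ given the past is $Q_{d_i}(V_{i-1},\cdot)$ under every design.

For probability measures $P$ and $P'$, let $h(P,P')=1-\int\sqrt{\mathrm dP\,\mathrm dP'}$. Given two inputs $\nu$ and $\nu'$, let $h^*(s,x)$ be the value of $h$ between the two laws of $(x+X(s))^+$. The first lemma reduces the reflected process to one-dimensional marginals of the free process.

**Lemma 1.** *For all $x,t\ge0$,*
$$h\big(Q_t(x,\cdot),Q'_t(x,\cdot)\big)\le\int_0^t h^*(s,x)\,\frac{\mathrm ds}{s}.$$

The second bounds the total time for which an adaptive design can guarantee in advance that the server is busy.

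**Lemma 2.** *Let $W=\sum_{i=1}^n\min(d_i,V_{i-1})$ and $v_M(t)=\mathrm E\min(V(t),M)$. For every design and all $M,z>0$,*
$$\mathrm P(W>z)\le n\bar G(M)+\frac{1}{(1-\rho)z}\,\mathrm E\sum_{i=1}^n v_M(d_i).$$
*If $G$ has finite mean, $M=\infty$ is allowed.*

## 3. Estimation of the traffic intensity $\rho$

### 3.1. Minimax rates

**Theorem 1.** *Consider any class $\mathcal C$.*

(a) *If $F_0$ has finite variance, then $R_{\rm ad}(n,\infty)\asymp R_{\rm per}(n,1)\asymp n^{-1/2}$, and $\hat\rho_n$ attains this rate. The lower bound holds even if $F$ is known to equal $F_0$.*

(b) *If $F_0$ has infinite variance, then $\sqrt n\,R_{\rm ad}(n,\infty)\to0$.*

For the classes $\mathcal C_\alpha$, put
$$\gamma=(\alpha-1)(2-\alpha),\qquad D_n=n^{1/(\alpha-1)}.$$

**Theorem 2.** *On $\mathcal C_\alpha$, uniformly in $\Delta\in[1,\infty]$ and with $D=\min(\Delta,D_n)$,*
$$R_{\rm fix}(n,n\Delta)\asymp(n\Delta)^{-(1-1/\alpha)}+n^{-1/2}D^{-\gamma/(2\alpha)},$$
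$$R_{\rm ad}(n,n\Delta)\asymp(n\Delta)^{-(1-1/\alpha)}+n^{-1/2}D^{-\gamma/2}.$$
*In particular, $R_{\rm fix}(n,\infty)\asymp n^{-1/\alpha}$ and $R_{\rm ad}(n,\infty)\asymp n^{-(3-\alpha)/2}$.*

Periodic probing is rate-optimal among fixed designs until the spacing reaches order $D_n$. A further constant factor in the spacing then costs a power of $n$.

**Theorem 3.** *On $\mathcal C_\alpha$ there are constants $c_*,C_*>0$ such that*
$$R_{\rm per}(n,\Delta)\asymp\begin{cases}R_{\rm fix}(n,n\Delta),&1\le\Delta\le c_*D_n,\\ n^{-1/2},&C_*D_n\le\Delta<\infty.\end{cases}$$

### 3.2. A design and an estimator

Choose positive integers $m,k,N$ and numbers $L,\theta>0$, and put $\ell=L/k$. For $1\le i<m$ and $1\le j\le k$, call the cell $(iL+(j-1)\ell,\ iL+j\ell]$ *certified* if $V(iL)\ge j\ell$.

Probe at $L,2L,\dots,mL$, and at the right ends of the first $N$ certified cells. The left ends of these cells are then probed as well. This design has horizon $mL$ and uses at most $m+N$ probes. For $k=1$ it is simply the periodic design with $m$ probes. Unused probes are placed at $mL$.

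The server cannot idle in a certified cell. Hence the work $B_j$ arriving in the $j$th such cell is observed: it equals $\ell$ plus the increment of $V$. We estimate both factors in (1) and define $\rho^*$ by

$$1-\rho^*=\Big(\frac1m\sum_{i=1}^m\mathrm e^{-\theta V(iL)}\Big)(1-\psi^*),\qquad \psi^*=-\frac1{\ell\theta}\log\Big(\frac1N\sum_{j=1}^N\mathrm e^{-\theta B_j}\Big).$$

On the event $\mathcal E$ that fewer than $N$ cells are certified, set $\rho^*=0$.

To describe the error, let
$$\omega(\theta)=b\int_0^\infty\min(1,\theta y)\bar F_0(y)\,\mathrm dy .$$
This function is positive, bounded, continuous and non-decreasing, and it tends to $0$ as $\theta\to0$. Let $M_H$ be the unique solution of $M=8H\omega(1/M)/\eta$, and put
$$r(H)=\omega(1/M_H)=\eta M_H/(8H).$$
As $H\to\infty$ we have $M_H\to\infty$ and hence $r(H)\to0$. If $F_0$ has finite variance, then $\omega(\theta)\le C\theta$ and so $r(H)\le CH^{-1/2}$. On $\mathcal C_\alpha$ we have in the same way

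$$\omega(\theta)\le C\theta^{\alpha-1},\qquad r(H)\le CH^{-(1-1/\alpha)}. \tag{3}$$

**Proposition 1.** *Let $\nu\in\mathcal C$.*

(a) *With probability at least $1-\eta$, the proportion of non-zero values among $V(L),\dots,V(mL)$ is within $C\{m^{-1/2}+r(mL)\}$ of $\rho$.*

(b) *If $\ell\theta\,\omega(\theta)\le\eta/128$, then with probability at least $1-\eta/2-\mathrm P(\mathcal E)$,*
$$|\rho^*-\rho|\le C\bigg\{\sqrt{\frac{\omega(\theta)}m}+\sqrt{\frac{\omega(\theta)}{N\ell\theta}}+r(mL)\bigg\}.$$

## 4. Estimation of the stationary excess distribution $F_{\mathrm e}$

For $F_{\mathrm e}$, adaptivity does not improve the rate on $\mathcal C_\alpha$, and $n^{-1/2}$ cannot be beaten.

**Theorem 4.** *Fix $x>0$, allow constants to depend on $x$, and define minimax errors with $F_{\mathrm e}(x)$ in place of $\rho$. On $\mathcal C_\alpha$, uniformly in $\Delta\in[1,\infty]$, the minimax error over all designs with horizon $n\Delta$ is of order*
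$$(n\Delta)^{-(1-1/\alpha)}+n^{-1/2}.$$
*A periodic design attains this order.*

The weighted supremum norms of Hansen and Pitts (2006) dominate a multiple of the error at $x$. Taking $\Delta=1$, we see that no estimator based on their data is root-$n$ consistent in those norms uniformly over $\mathcal C_\alpha$.

## 5. Examples

### 5.1. Service times with finite variance

Hansen and Pitts (2006) simulate exponential service times and Pareto service times of index $2.5$. Take either law as $F_0$. By Theorem 1(a), $\hat\rho_n$ is then within a constant factor of the minimax error, even against procedures that know $F$, probe adaptively and may wait indefinitely.

### 5.2. Pareto service times with infinite variance

Their remaining example has $\alpha=1.4$, $\lambda=1/7$ and $\rho=1/2$. On any class $\mathcal C_\alpha$ containing it, the minimax rate for $\rho$ at unit spacing is $n^{-2/7}$. The rate is $o(n^{-1/2})$ exactly when the horizon grows faster than $n^{7/4}$. Periodic probing with spacing $c_*n^{5/2}$ gives $n^{-5/7}$, and adaptive probing over the same horizon gives $n^{-4/5}$.

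For the Pareto law of index $2$, Theorem 1(b) still gives the rate $o(n^{-1/2})$.

## 6. Proofs

### 6.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use the stick-breaking representation. It is due to Pitman and Uribe Bravo (2012) for diffuse marginals, and to González Cázares and Mijatović (2022: Theorem 1 and (2.2)) for every Lévy process.

Let $s_1,s_2,\dots$ be the pieces obtained by repeatedly breaking a uniform fraction off what remains of $[0,t]$. Given these, let $\xi_j$ be independent with the laws of $X(s_j)$. The representation states that, for measurable $f\ge0$,
$$\Big(X(t),\sup_{s\le t}X(s)\Big)=_{\mathcal D}\Big(\sum_j\xi_j,\sum_j\xi_j^+\Big),\qquad \mathrm E\sum_jf(s_j)=\int_0^tf(s)\frac{\mathrm ds}s.$$

Put $Z_j=(x+\xi_j)^+$. Then $(Z_j-x)^+=\xi_j^+$ and $(x-Z_j)^+=\min(\xi_j^-,x)$. By (2), $Q_t(x,\cdot)$ is the law of
$$\sum_j\xi_j^++\Big(x-\sum_j\xi_j^-\Big)^+=\sum_j(Z_j-x)^++\Big(x-\sum_j(x-Z_j)^+\Big)^+ .$$
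This is a function of $(s_j,Z_j)_{j\ge1}$, and the $s_j$ have the same joint law under both inputs. Since $h$ does not increase under measurable maps and is subadditive over products, the left side of the lemma is at most $\mathrm E\sum_jh^*(s_j,x)$. □

*Proof of Lemma 2.* Let $U_i$ be the workload at $t_i$ of a queue restarted empty at $t_{i-1}$. Let $\tau_i$ be the first zero of $V$ in $[t_{i-1},\infty)$, and put $\check V_i=V(\tau_i\wedge t_i)$. Then $V_i\le\check V_i+U_i$, and given the past, $U_i$ has law $Q_{d_i}(0,\cdot)$.

Since $\tau_i-t_{i-1}\ge V_{i-1}$, optional stopping gives
$$\mathrm E(\check V_i\mid\text{past at }t_{i-1})\le V_{i-1}-(1-\rho)\min(d_i,V_{i-1}).$$
Let $\chi_i$ be the indicator of $\{U_1,\dots,U_i\le M\}$, with $\chi_0=1$. Then $V_i\chi_i\le(\check V_i+U_i\wedge M)\chi_{i-1}$, and so
$$\mathrm EV_i\chi_i\le \mathrm EV_{i-1}\chi_{i-1}-(1-\rho)\mathrm E[\min(d_i,V_{i-1})\chi_{i-1}]+\mathrm Ev_M(d_i).$$
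All terms are finite by induction. Summing gives $(1-\rho)\mathrm EW\chi_n\le\mathrm E\sum_iv_M(d_i)$. Now use Markov's inequality and $\mathrm P(\chi_n=0)\le n\bar G(M)$. □

### 6.2. Proof of Proposition 1

**Lemma 3.** *Suppose that $G$ has finite mean $g_1$, and let $f:[0,\infty)\to[0,1]$ be non-decreasing. With $Gf=\int f\,\mathrm dG$,*
$$\mathrm E\Big(\frac1m\sum_{i=1}^mf(V(iL))-Gf\Big)^2\le\frac{Gf}m+\frac{3g_1}{(1-\rho)mL}.$$

*Proof.* Let $\tau$ be the time a stationary queue needs to empty, so that $\mathrm E\tau=g_1/(1-\rho)$. Two queues with the same input agree once the larger has emptied. Hence $\varphi_t(x)=Q_tf(x)-Q_tf(0)$ is non-negative and non-decreasing, and $G\varphi_t\le\mathrm P(\tau>t)$. Consequently
$$0\le Gf-\mathrm Ef(V(t))\le\mathrm P(\tau>t),$$
$$\operatorname{cov}\big(f(V(s)),f(V(s+t))\big)\le\mathrm E\varphi_t(V(s))\le\mathrm P(\tau>t).$$
Also $\operatorname{var}f(V(s))\le Gf$ and $\sum_{i\ge1}\mathrm P(\tau>iL)\le\mathrm E\tau/L$. The average therefore has variance at most $Gf/m+2\mathrm E\tau/(mL)$, and absolute bias at most $\min\{1,\mathrm E\tau/(mL)\}$. □

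*Proof of Proposition 1.* By Fubini's theorem,
$$\int\min(y,\theta y^2)\,\nu(\mathrm dy)\le2\omega(\theta). \tag{4}$$
Put $H=mL$ and delete all jobs larger than $M_H$. Applying (4) with $\theta=1/M_H$ gives three facts:

- A deleted job arrives before $H$ with probability at most $2Hr(H)/M_H=\eta/4$.
- The traffic intensity falls by at most $2r(H)$.
- The new stationary mean, $\int_{(0,M_H]}y^2\nu(\mathrm dy)/(2(1-\rho))$ with the new $\rho$, is at most $CM_Hr(H)\le CHr(H)^2$.

It thus suffices to prove the bounds for the truncated queue, with the failure probabilities reduced by $\eta/4$. All symbols now refer to that queue. Lemma 3 gives
$$\mathrm E\Big(\frac1m\sum_{i=1}^mf(V(iL))-Gf\Big)^2\le\frac{Gf}m+Cr(H)^2. \tag{5}$$
Part (a) follows by taking $f(x)=1(x>0)$.

For (b), formula (1) yields
$$1-\tilde G(\theta)=\frac{\rho-\psi(\theta)}{1-\psi(\theta)}\le\frac{\omega(\theta)}{1-\rho_0}. \tag{6}$$
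Apply (5) to $f(x)=1-\mathrm e^{-\theta x}$. With probability at least $1-\eta/8$, the first factor of $1-\rho^*$ is within $C\{(\omega(\theta)/m)^{1/2}+r(H)\}$ of $\tilde G(\theta)$.

Next let $B$ be the work arriving in any one cell. Then $\exp\{\ell\theta\psi(\theta)-\theta B\}-1$ has mean zero, and by (4) its variance is
$$\exp\Big\{\ell\int(1-\mathrm e^{-\theta y})^2\nu(\mathrm dy)\Big\}-1\le4\ell\theta\,\omega(\theta).$$
Let $T$ be $N^{-1}$ times the sum of these variables over the selected cells. At most $N$ cells are selected, and each selection is decided by the time the cell starts. Orthogonality of martingale differences gives $\mathrm ET^2\le4\ell\theta\omega(\theta)/N$. So, with probability at least $1-\eta/8$,
$$|T|\le\{32\ell\theta\omega(\theta)/(\eta N)\}^{1/2}\le1/2 .$$
If in addition $N$ cells are selected, then
$$|\psi^*-\psi(\theta)|=|\log(1+T)|/(\ell\theta)\le2|T|/(\ell\theta).$$

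The first factor of $1-\rho^*$ and the number $1-\psi(\theta)$ both lie in $[0,1]$. By (1), $|\rho^*-\rho|$ is therefore at most the sum of the two errors. Finally, the event $\mathcal E$ is the same for both queues when no job is deleted before $H$. □

### 6.3. Upper bounds in Theorems 1–3

Proposition 1(a) gives the upper bound in Theorem 1(a). Together with (3), it also gives the upper bound in the second case of Theorem 3.

*Proof of Theorem 1(b).* Fix $\ell$ so large that $\omega(1/\ell)\le\eta/128$. Take $\theta=1/\ell$ and $m=N=\lfloor n/2\rfloor$. Let $L=k\ell$ tend to infinity so fast that $r(mL)\le1/n$.

For $L_0\le L$, let $U_i$ be the workload at $iL$ of a queue started empty at $iL-L_0$. The $U_i$ are independent and identically distributed, and $U_i\le V(iL)$. We have $U_i>z$ whenever, for some $s<L_0$, a job larger than $z+s$ arrives at time $iL-s$. Since $af_0<1$,
$$\mathrm P(U_i>z)\ge1-\exp\Big\{-a\int_z^{z+L_0}\bar F_0(y)\,\mathrm dy\Big\}\ge\frac a2\int_z^{z+L_0}\bar F_0(y)\,\mathrm dy .$$
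Thus $\mathrm E\min(U_i,L_0)\ge(a/2)\int_0^{L_0}y\bar F_0(y)\,\mathrm dy$. As $F_0$ has infinite variance, we can fix $L_0$ so that this is at least $3\ell$.

The number of certified cells is at least $\sum_{i<m}\lfloor\min(U_i,L_0)/\ell\rfloor$. The summands are independent and bounded, with means at least $2$. Chebyshev's inequality gives $\mathrm P(\mathcal E)\to0$ uniformly on $\mathcal C$. By Proposition 1(b),
$$\limsup_{n\to\infty}\sqrt n\,R_{\rm ad}(n,\infty)\le C\,\omega(1/\ell)^{1/2},$$
where $C$ does not depend on $\ell$. Let $\ell\to\infty$. □

*Upper bounds in Theorem 2 and the first case of Theorem 3.* Let $L=\min(\Delta,c_*D_n)$, and let $m$ be $n$ or $\lfloor n/2\rfloor$. Put $z=amL^{1-\alpha}/32$ and $J=\lceil z\rceil$. Choose $c_*\le1$ so small that $z\ge4/\eta$. For large $n$ we have $L\ge1$.

If a job larger than $2L$ arrives in $((i-1)L,iL]$, then all $k$ cells following $iL$ are certified. These events are independent, and each has probability at least $aL^{1-\alpha}/8$. The number that occur for $i<m$ is binomial with mean at least $2z$. It is below $J$ with probability at most $2/z\le\eta/2$. We take $N=Jk$, so that $\mathrm P(\mathcal E)\le\eta/2$.

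For the periodic design, take $m=n$, $k=1$ and $\theta=cL^{-1/\alpha}$. By (3), the condition in Proposition 1(b) holds for small $c$. Since $N\ell\asymp nL^{2-\alpha}$,
$$\frac{\omega(\theta)}m+\frac{\omega(\theta)}{N\ell\theta}\le\frac Cn\big(L^{-(\alpha-1)/\alpha}+L^{\alpha+2/\alpha-3}\big)\le\frac CnL^{-\gamma/\alpha}.$$

For the adaptive design, take $m=\lfloor n/2\rfloor$, $k=\lceil L^{\alpha-1}\rceil$ and $\theta=c/\ell$. Then $am/32\le N\le am/8\le m$, so at most $n$ probes are used. The condition again holds for small $c$, because $\omega$ is bounded. Since $\ell\asymp L^{2-\alpha}$,
$$\frac{\omega(\theta)}m+\frac{\omega(\theta)}{N\ell\theta}\le\frac Cn\ell^{1-\alpha}\le\frac CnL^{-\gamma}.$$

In both cases $L\asymp D$ and $r(mL)\le C\{(n\Delta)^{-(1-1/\alpha)}+n^{-1}\}$. As $n^{-1}\le n^{-1/2}D^{-\gamma/2}$, the bounds follow. □

### 6.4. Tools for the lower bounds

Suppose that, for every design in a family, the laws of the data under $\nu,\nu'\in\mathcal C$ are at total variation distance less than $1-2\eta$. Then the minimax error is at least half the difference between the two values of the estimated quantity. By conditioning on the seed, it suffices to bound this distance for designs without a seed.

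For such a design, put
$$h_i=h\big(Q_{d_i}(V_{i-1},\cdot),Q'_{d_i}(V_{i-1},\cdot)\big),$$
which is a function of $V_1,\dots,V_{i-1}$. The following is a standard type of Hellinger-process bound; compare Jacod and Shiryaev (2003: Chapter V).

**Lemma 4.** *For $0<\zeta<1$, the laws $P$ and $P'$ of the data are at total variation distance at most $\sqrt{2\zeta}+P(\sum_ih_i>\zeta)$.*

*Proof.* Let $P''$ use the kernel of $P$ at step $i$ if $h_1+\dots+h_i\le\zeta$, and that of $P'$ otherwise. Its distance from $P$ is at most $P(\sum_ih_i>\zeta)$.

Let $h_i''$ be the value of $h$ between the $i$th kernels of $P''$ and $P'$. Then always $\sum_ih''_i\le\zeta$. Normalizing the geometric means of these kernels gives a probability law $\Pi$ with $\sqrt{\mathrm dP''\mathrm dP'}=\prod_i(1-h_i'')\,\mathrm d\Pi$. Hence $h(P'',P')\le\zeta$. Total variation distance is at most $\sqrt{2h}$, which finishes the proof. □

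Fix $\zeta$ with $\sqrt{2\zeta}+\zeta<1-2\eta$. A pair $\nu,\nu'$ then gives a lower bound as soon as every design in the family satisfies
$$\mathrm P_\nu\Big(\sum_ih_i>\zeta\Big)\le\zeta. \tag{7}$$

Our pairs are the ends $\nu=\nu_0$ and $\nu'=\nu_\varepsilon$ of segments $\nu_u=\nu_0+u\sigma$, $0\le u\le\varepsilon$. In each case $\sigma=g\nu_0$ with $g$ bounded and $1+ug\ge1/2$. The likelihood ratio of the input on $(0,s]$, with job sizes $S_j$, is
$$\mathcal L_u=\mathrm e^{-us\sigma((0,\infty))}\prod_j(1+ug(S_j)).$$
For bounded measurable $f$, differentiating the compound Poisson series gives
$$\frac{\mathrm d}{\mathrm du}\mathrm E_uf(A(s))=s\int\mathrm E_u[f(A(s)+y)-f(A(s))]\,\sigma(\mathrm dy). \tag{8}$$

Call a square-integrable variable $\Lambda$, defined jointly with $A(s)$ under $\nu_u$, a *score* if $\mathrm E_u[f(A(s))\Lambda]$ equals (8) for all such $f$. The *natural score* $\partial_u\log\mathcal L_u$ is one example. Its second moment is at most $2s\int g^2\,\mathrm d\nu_0$.

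**Lemma 5.** *Let $Z=(x+X(s))^+$ and choose a score $\Lambda$ for each $u$. Then*
$$h^*(s,x)\le\frac{\varepsilon^2}8\sup_u\min\bigg\{\mathrm E_u\Lambda^2,\ \frac{\mathrm E_u[\Lambda^2;Z>0]}{\mathrm P_u(Z=0)}\bigg\},$$
*where the second entry is omitted if its denominator vanishes.*

*Proof.* The density $p_u(Z)=\mathrm E_0(\mathcal L_u\mid Z)$ is positive, and continuously differentiable in $u$ by dominated convergence. Its logarithmic derivative is $\mathrm E_u(\Lambda\mid Z)$. Applying the Cauchy–Schwarz inequality to $\sqrt{p_\varepsilon}-\sqrt{p_0}=\int_0^\varepsilon\partial_u\sqrt{p_u}\,\mathrm du$ gives
$$h^*(s,x)\le\frac{\varepsilon^2}8\sup_uI_u,\qquad I_u=\mathrm E_u[\mathrm E_u(\Lambda\mid Z)^2].$$
Jensen's inequality gives $I_u\le\mathrm E_u\Lambda^2$. Since $\mathrm E_u\Lambda=0$, we also have
$$I_u\le\mathrm E_u[\Lambda^2;Z>0]+\frac{(\mathrm E_u[\Lambda;Z>0])^2}{\mathrm P_u(Z=0)}\le\frac{\mathrm E_u[\Lambda^2;Z>0]}{\mathrm P_u(Z=0)}.\qquad\square$$

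From now on put
$$\beta=(1-\rho_0)/4,\qquad c_0=\tfrac16\min(b-a,\ \rho_0/f_0-a).$$
Adding to $aF_0$ any positive measure with tail at most $6c_0\bar F_0$ gives a member of $\mathcal C$. All inputs used below have this form. Note also that
$$x\le\beta s\ \text{ and }\ Z>0\quad\Longrightarrow\quad A(s)>(\rho_0+3\beta)s. \tag{9}$$

### 6.5. Lower bound in Theorem 1

Take $\nu_u=(a+u)F_0$ with $\varepsilon\le c_0$, and write $\lambda=a+u$. The natural score is $\Lambda=(N_s-\lambda s)/\lambda$, where $N_s$ counts the arrivals in $(0,s]$. Hence $h^*(s,x)\le C\varepsilon^2s$ for all $s$ and $x$.

Now let $x\le\beta s$. By (9) and Chebyshev's inequality, there is a constant $s_0\ge1$ such that $\mathrm P_u(Z=0)\ge1/2$ for $s\ge s_0$. Put $j(s)=\lfloor(\rho_0+\beta)s/f_0\rfloor$. By (9), $Z>0$ implies that
$$N_s-\lambda s>\beta s/f_0\qquad\text{or}\qquad\sum_{i\le j(s)}(S_i-f_0)>2\beta s .$$
The second event is independent of $N_s$. Call its probability $p(s)$.

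The theorem of Hsu and Robbins (1947) states that $\sum_j\mathrm P(|\sum_{i\le j}(S_i-f_0)|>\epsilon j)<\infty$ for every $\epsilon>0$ when the variance is finite. Hence $\int_1^\infty p(s)\,\mathrm ds<\infty$. Bounding the contribution of the first event by means of $\mathrm E(N_s-\lambda s)^6\le Cs^3$, we get
$$\mathrm E_u[\Lambda^2;Z>0]\le Cs\{p(s)+s^{-2}\},\qquad s\ge s_0.$$

Lemmas 1 and 5 now give $h_i\le C\varepsilon^2\{1+\min(d_i,V_{i-1})\}$, so that $\sum_ih_i\le C\varepsilon^2(n+W)$. Lemma 2 with $M=\infty$ gives $\mathrm P(W>Kn)\le C/K$. Thus (7) holds for $\varepsilon=cn^{-1/2}$ with $c$ small. The two traffic intensities differ by $\varepsilon f_0$. □

### 6.6. Lower bounds in Theorems 2 and 3

In the rest of Section 6, $\bar F_0(x)=\min(1,x^{-\alpha})$.

**Lemma 6.** *If $\bar\nu\le b\bar F_0$ and $\rho\le\rho_0$, then for all $s,z,M>0$,*
$$\mathrm P\Big(\sup_{t\le s}(A(t)-\rho t)>z\Big)\le Csz^{-\alpha},\qquad\bar G(z)\le Cz^{1-\alpha},\qquad v_M(s)\le C(s\wedge M)^{2-\alpha}.$$

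*Proof.* A job larger than $z$ arrives by time $s$ with probability at most $bsz^{-\alpha}$. The other jobs have total variance at most $Csz^{2-\alpha}$, so Kolmogorov's inequality gives the first bound. The second follows from (3) and (6) with $\theta=1/z$. By (2), these two bounds give $\mathrm P(V(s)>z)\le C\min(z^{1-\alpha},sz^{-\alpha})$. Integrating over $z\le M$ gives the third. □

For $x\le\beta s$, Lemma 6 and (9) give $\mathrm P_u(Z>0)\le Cs^{1-\alpha}$. Considering only the atom at zero, we obtain
$$h^*(s,x)\le Cs^{1-\alpha},\qquad x\le\beta s. \tag{10}$$

Suppose also that $A(s)=Y+Y'$ with independent compound Poisson summands, and that the score $\Lambda$ is a function of $Y$. Lemma 6 applies to each summand. By (9), $Z>0$ forces one of them to exceed its mean by $\beta s$. So there is a constant $s_0\ge1$ such that, for $s\ge s_0$ and $x\le\beta s$,
$$h^*(s,x)\le C\varepsilon^2\sup_u\big\{s^{1-\alpha}\mathrm E_u\Lambda^2+\mathrm E_u[\Lambda^2;\,Y-\mathrm E_uY>\beta s]\big\}. \tag{11}$$

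Below we take $M=KD_n$ with a large constant $K\ge1$. Every design with horizon $n\Delta$ then satisfies
$$nM^{1-\alpha}=K^{1-\alpha},\qquad\frac1n\sum_i(d_i\wedge M)\le KD. \tag{12}$$

**The horizon term.** This is the usual rare-atom argument for a heavy-tailed mean; compare Devroye *et al.* (2016). Let $\Delta<\infty$ and $y=(n\Delta)^{1/\alpha}$. Compare $aF_0$ with $aF_0+cy^{-\alpha}\delta_y$, where $c<\min(c_0,1-2\eta)$. The two inputs can be coupled to agree on $[0,n\Delta]$ with probability at least $1-c$. Their traffic intensities differ by $c(n\Delta)^{-(1-1/\alpha)}$.

**Adaptive designs.** Put $y=D^{2-\alpha}$ and $\mu=c_0y^{-\alpha}$, and take
$$\nu_u=aF_0+(\mu+u)\delta_y,\qquad 0\le u\le\varepsilon\le\mu .$$
Let $N_s$ count the jobs of size $y$ in $(0,s]$, and put $Y=yN_s$. The natural score $\Lambda=N_s/(\mu+u)-s$ has $\mathrm E_u\Lambda^2\le s/\mu$. Thus $h^*(s,x)\le\varepsilon^2s/\mu$ for all $s$ and $x$.

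The fourth central moment of the Poisson distribution gives
$$\mathrm E_u[\Lambda^2;Y-\mathrm E_uY>\beta s]\le C\,\frac s\mu\Big(\frac{y^2}{s^2}+\frac{\mu y^2}s\Big).$$
For $s\ge y$ we have $\mu y^2/s\le s^{1-\alpha}$. So (11) yields
$$h^*(s,x)\le C\,\frac{\varepsilon^2s}\mu\Big(s^{1-\alpha}+\frac{y^2}{s^2}\Big),\qquad s\ge\max(s_0y,\ x/\beta).$$

In Lemma 1, use the first bound on $h^*$ for $s<\max(s_0y,x/\beta)$. For the remaining $s$, use the second bound if $s\le M$ and (10) if $s>M$. This gives
$$h_i\le C\frac{\varepsilon^2}\mu\big\{y+\min(d_i,V_{i-1})+(d_i\wedge M)^{2-\alpha}\big\}+CM^{1-\alpha}.$$

By (12) and concavity, $\sum_i(d_i\wedge M)^{2-\alpha}\le Kny$. Lemmas 2 and 6 therefore give
$$\mathrm P(W>K^2ny)\le CK^{1-\alpha}+C/K.$$
Outside this event,
$$\sum_ih_i\le CK^2\varepsilon^2ny/\mu+CK^{1-\alpha}.$$
Choose $K$ large, and then $\varepsilon=c(\mu/(ny))^{1/2}$ with $c$ small. Condition (7) follows. The requirement $\varepsilon\le\mu$ is met for small $c$, because $\mu ny=c_0nD^{-\gamma}\ge c_0$. The traffic intensities differ by
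$$\varepsilon y=c\sqrt{c_0}\;n^{-1/2}D^{-\gamma/2}.$$

**Fixed designs.** Here we need a score much smaller than the natural one. We obtain it by splitting a negative binomial summand off $A(s)$ and using its discrete location score, in the sense of Johnstone and MacGibbon (1987). Let $\pi=\sum_{j\ge1}j^{-1-\alpha}\delta_j$, whose tail is at most $2\bar F_0$.

**Lemma 7.** *Suppose that $\nu_u\ge c_0\pi/2$ and $s\ge10/c_0$. Then $A(s)$ can be written as $Y+Y'$, with independent compound Poisson summands, so that the following hold.*

(a) *For $\sigma=\delta_1$, there is a score $\Lambda(Y)$ with $\mathrm E\Lambda^2\le Cs^{2-2/\alpha}$. Moreover, $\Lambda^2\le Cs^{2-2/\alpha}$ on $\{Y>\beta s\}$.*

(b) *For $\sigma=\delta_2-2\delta_1$, there is a score $\Lambda(Y)$ with $\mathrm E\Lambda^2\le Cs^{2-4/\alpha}$.*

*Proof.* Put $w=(c_0s/10)^{1/\alpha}\in[1,s]$ and $q=\mathrm e^{-1/w}$. Let $Y$ have probabilities
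$$p(j)=\binom{j+4}4(1-q)^5q^j,\qquad j\ge0,$$
and set $p(j)=0$ for $j<0$. This law is compound Poisson, with Lévy mass $5q^j/j$ at $j\ge1$. Since $j^\alpha q^j\le w^\alpha$, its Lévy measure is at most $sc_0\pi/2\le s\nu_u$. This gives the decomposition.

By (8), scores for (a) and (b) are, respectively,
$$s\,\frac{p(Y-1)-p(Y)}{p(Y)}\qquad\text{and}\qquad s\,\frac{p(Y-2)-2p(Y-1)+p(Y)}{p(Y)} .$$
Put $z_j=p(j-1)/p(j)=j/(q(j+4))$ and $\phi_j=1/w+1/(j+1)$. Then $|z_j-1|\le C\phi_j$, and
$$\bigg|\frac{p(j-2)-2p(j-1)+p(j)}{p(j)}\bigg|=\bigg|(z_j-1)^2-\frac{4z_j}{q(j+3)(j+4)}\bigg|\le C\phi_j^2 .$$

As $\binom{j+4}4\le(j+1)^4$, we have $\mathrm E(Y+1)^{-4}\le(1-q)^4\le w^{-4}$. Hence $\mathrm E\phi_Y^4\le Cw^{-4}$, which gives both moment bounds. Finally, $\phi_Y\le C/w$ on $\{Y>\beta s\}$. □

Take $\nu_u=aF_0+c_0\pi+u\delta_1$ with $\varepsilon\le c_0$, and increase $s_0$ to at least $10/c_0$. For $s\le s_0$, the natural score gives $h^*(s,x)\le C\varepsilon^2s$. For $s\ge s_0$, combine Lemma 7(a) with Lemma 5, (10) and (11), applying Lemma 6 to $Y$. The result is
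$$h^*(s,x)\le C\min(1,\varepsilon^2s^{2-2/\alpha})\,\{1(x>\beta s)+s^{1-\alpha}\}.$$

In a fixed design without a seed, $d_i$ is deterministic and $\mathrm P(V_{i-1}>\beta s)\le\bar G(\beta s)\le Cs^{1-\alpha}$. This is the step that fails for adaptive designs. Since $3-\alpha-2/\alpha=\gamma/\alpha\in(0,1)$, we get
$$\mathrm Eh^*(s,V_{i-1})\le C\min(s^{1-\alpha},\ \varepsilon^2s^{\gamma/\alpha}),\qquad s\ge s_0.$$
Lemma 1, (12) and concavity now yield
$$\mathrm E\sum_ih_i\le C\varepsilon^2\sum_i\{1+(d_i\wedge M)^{\gamma/\alpha}\}+CnM^{1-\alpha}\le C\varepsilon^2n(KD)^{\gamma/\alpha}+CK^{1-\alpha}.$$
Choose $K$ large, and then $\varepsilon=cn^{-1/2}D^{-\gamma/(2\alpha)}$ with $c$ small. The right side is then at most $\zeta^2$, so (7) holds. The traffic intensities differ by $\varepsilon$. This completes the proof of Theorem 2 and of the first case of Theorem 3. □

**Sparse periodic designs.** Two queues with the same input, started at $x$ and $x'$, agree at time $\Delta$ if $\max(x,x')+X(\Delta)\le0$. Draw $x'$ from $G$. By Lemma 6, the expected total variation distance between $Q_\Delta(V_{i-1},\cdot)$ and $G$ is at most
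$$2\bar G(\beta\Delta)+\mathrm P(X(\Delta)>-\beta\Delta)\le C\Delta^{1-\alpha}.$$
Coupling step by step, the law of the data is within $Cn\Delta^{1-\alpha}\le CC_*^{1-\alpha}$ of $G^{\otimes n}$.

Compare $aF_0$ with $(a+\varepsilon)F_0$. By (1), their stationary laws are geometric mixtures of the same convolution powers of $F_{\mathrm e}$. The geometric parameters lie in $[af_0,\rho_0]$ and differ by $\varepsilon f_0$. Hence $h(G,G')\le C\varepsilon^2$.

The laws of the data are therefore at distance at most $C(\varepsilon\sqrt n+C_*^{1-\alpha})$. Taking $C_*$ large and $\varepsilon=cn^{-1/2}$ completes the proof of Theorem 3. □

### 6.7. Proof of Theorem 4

Write $\Phi(z)=\int_0^z\bar\nu(y)\,\mathrm dy=\rho F_{\mathrm e}(z)$.

*Lower bound.* Consider the pair used for the horizon term, and put $\mu=cy^{-\alpha}$. For large $n$, the value $F_{\mathrm e}(x)$ changes from $\Phi(x)/\rho$ to $(\Phi(x)+\mu x)/(\rho+\mu y)$. The difference is of order $\mu y$, which gives the first term.

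For the second term, first let $x=1$. Take
$$\nu_u=aF_0+c_0\pi+u(\delta_2-2\delta_1),\qquad 0\le u\le\varepsilon\le c_0/4 .$$
The traffic intensity does not depend on $u$, while $F_{\mathrm e}(1)$ changes by $\varepsilon/\rho$. The natural score and Lemma 7(b) give
$$h^*(s,\cdot)\le C\varepsilon^2\min(s,\ s^{2-4/\alpha}).$$
Since $\alpha<2$, Lemma 1 gives $h_i\le C\varepsilon^2$ for every design. Hence (7) holds with $\varepsilon=cn^{-1/2}$. For general $x$, move each atom from $j$ to $jx$, replace the summand $Y$ by $xY$, and decrease $c_0$ by a factor depending on $x$.

*Upper bound.* Let $\mathcal C^+$ be the class obtained by dropping the lower bound on $\bar\nu$. Define
$$\|g\|=|g(0)|+|g(x)|+\int_0^x|g(z)|\,\mathrm dz,\qquad T_\nu g(z)=\int_0^zg(z-y)\bar\nu(y)\,\mathrm dy.$$
The operators $T_\nu$ commute, and $\|T_\nu g\|\le C\|g\|$ on $\mathcal C^+$. Moreover $\Phi=T_\nu1$, and (1) says that $(I-T_\nu)G=G(0)=1-\rho$.

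For $\nu,\nu'\in\mathcal C^+$ and $g=G-G'$, it follows that $(T_\nu-T_{\nu'})G=g-g(0)-T_{\nu'}g$. Applying $I-T_\nu$ gives
$$(1-\rho)(\Phi-\Phi')=(I-T_\nu)\big(g-g(0)-T_{\nu'}g\big).$$
Therefore
$$|\Phi(x)-\Phi'(x)|+|\rho-\rho'|\le C\|G-G'\|. \tag{13}$$

Probe with spacing $D=\min(\Delta,D_n)$, and let $G_n$ be the empirical distribution function of the observations. Choose $\nu'\in\mathcal C^+$ to minimize $\|G_n-G'\|$ up to $1/n$. This can be done measurably by restricting to a countable subset with dense stationary distribution functions. Estimate $F_{\mathrm e}(x)$ by $\Phi'(x)/\rho'$.

Truncate as in Section 6.2, with $H=nD$. The truncated input belongs to $\mathcal C^+$, and (5), applied to indicator functions, gives
$$\mathrm E\|G_n-G\|\le C\{n^{-1/2}+r(H)\}$$
for that input. Truncation alters the data with probability at most $\eta/4$, and changes each of $\rho$ and $\Phi(x)$ by at most $2r(H)$. Since the original input has $\rho\ge af_0$, the result follows from (13), Markov's inequality and (3). □

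## 7. Discussion

The lower bound on $\bar\nu$ is essential to the fast rates, because it guarantees that large workloads will be found. Without it, the class would contain finite-variance queues, to which Theorem 1(a) applies. The gains also require exact workload readings and long horizons, so they matter when probes are scarce and time is plentiful. Theorem 2 quantifies that trade-off.

Our designs are tuned to the class, and in particular to $\alpha$. We have not treated an unknown tail index, sharp constants, or the dependence on $\eta$. Theorem 3 leaves open the window $c_*D_n<\Delta<C_*D_n$. The lower bounds in Theorems 2 and 4 use service-time distributions with atoms, and we make no claim about smoother subclasses.

Theorem 1(b) concerns adaptive designs. It remains open which infinite-variance tails, beyond those of Theorem 2, allow a fixed design to beat $n^{-1/2}$.
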